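\documentclass[a4paper,11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption A}

\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uz}{\underline{\zeta}}
\newcommand{\ulam}{\underline{\lambda}}

\begin{document}

\title{Keeping the Sample versus Enlarging It: The Worst-Case Cost of Stochastic Convex Optimization under a Local Lipschitz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of an expectation of convex, possibly nonsmooth functions over a closed convex set. The sample functions are assumed to be $G$-Lipschitz in mean square on the ball of radius $\eps/G$ around each $\eps$-optimal point. Their global mean square Lipschitz constant $M\geq G$ may be infinite. Let $R$ bound the initial distance to a solution, and let $\kappa=GR/\eps$ exceed an absolute constant. We prove that, if each sample may be consulted in at most $m$ adaptive rounds, the number of first-order evaluations needed to reach accuracy $\eps$ with probability $2/3$, in the worst case over all dimensions, is
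$$\Theta\Big(\kappa^2\Big(1+\frac{\min\{M^2/G^2,\kappa^2\}}{m}\Big)\Big).$$
Thus, without a global bound, the optimal cost is of order $\kappa^4$ if every round uses fresh samples, and of order $\kappa^2$ if samples may be kept. The upper bound is attained by a normalized subgradient method that holds one sample at a time. We also show that, even for $M=G$, the optimal cost is of order $\kappa^3$ for methods that can replace their sample only by a larger one, and of order $\kappa^4$ for methods with nested increasing samples.
\end{abstract}

\section{Introduction}\label{sec1}

{\bf The problem.} The subject of this paper is the problem
\begin{equation}\label{prob}
\min_{x\in\Omega} f(x)=E(\tilde f(x,\xi)),
\end{equation}
where $\Omega\subseteq\R^n$ is closed and convex and each $\tilde f(\cdot,\xi):\R^n\to\R$ is convex. Suppose that a solution lies within distance $R$ of the starting point. If the sampled subgradients are bounded by $M$ in mean square on all of $\Omega$, stochastic approximation finds an $\eps$-optimal point with $O(M^2R^2/\eps^2)$ evaluations, which is optimal in terms of $M$ \cite{NJLS,NY}. However, $M$ is usually determined by points far from the solutions, and it is often infinite. In the deterministic case, Shor's normalization of the subgradient replaces $M$ by a Lipschitz constant $G$ valid only near a solution \cite{grimmer,nesterov,shor}. We ask what the same replacement costs in the stochastic case, and how the answer depends on the sampling rule.

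{\bf Variable sample size schemes.} Our starting point is the AN-SPS method of Krklec Jerinki\'c and Ostoji\'c \cite{ansps}. It scales the subgradient of a sample average, and its sampling rule has two parts. The sample is \emph{kept} while the steps are long, and it is replaced by a \emph{larger} one after a short step. The authors prove almost sure (a.s.) convergence without assuming bounded subgradients or iterates, under a summability condition on the sampling errors. They support the savings in cost by experiments. For smooth strongly convex problems, growing samples are known to match the dependence of stochastic approximation on $\eps$ \cite{byrd}. We show that, for problem \eqref{prob}, the two parts of the rule have opposite effects in the worst case. Keeping the sample is what makes the deterministic complexity attainable, whereas having to enlarge it rules that complexity out.

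{\bf Unbounded subgradients.} Normalized and clipped stochastic subgradients are biased \cite{koloskova}. The usual remedy is a large or growing batch \cite{hazan,mai}. Other results restrict the growth of the subgradients, for instance to linear \cite{alacaoglu,neu} or polynomial \cite{mai} growth in the distance. The closest complexity result that we know is due to Kovalev and Malinovsky \cite{km}, who extend \cite{grimmer,kovalev}. Using fresh samples, they obtain $G^2R^2/\eps^2$ up to logarithms, where $G^2$ is the bound on the second moment at optimality gap $\eps$. They do not need convex samples, but the second moment must be bounded everywhere by a concave function of the squared gap. Our lower bound shows that, with fresh samples, some such global restriction is unavoidable. Asi and Duchi \cite{asi} allow arbitrary growth and prove a.s.\ convergence of the stochastic proximal point method. They also discuss an inner bundle loop, whose length they estimate through the subgradient at the current point, which may be arbitrarily large.

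{\bf Sample reuse.} Taking several steps on one batch is known as minibatch persistency \cite{fischetti} or data echoing. Its analysis in \cite{agarwal} concerns savings in fresh data, and \cite{wang} argues that reuse can also help variance-reduced methods on smooth problems. In the classical Lipschitz class, reuse cannot improve the worst-case order of the number of evaluations. Methods that see only the subgradients of one fixed sample average are even strictly slower there \cite{amir}. Under a local Lipschitz condition, we find that reuse can reduce the number of evaluations to its square root.

{\bf Contributions.} Assume that the sample functions are $G$-Lipschitz in mean square on the ball of radius $\eps/G$ around each $\eps$-optimal point. Let $M\in[G,\infty]$ be the corresponding global constant, and put
\begin{equation}\label{kappa}
\kappa=GR/\eps,\qquad \Lambda=\min\{M^2/G^2,\kappa^2\}.
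\end{equation}
The optimal costs below refer to success probability $2/3$, known parameters, $\kappa\geq 2^{12}$, and the worst case over all dimensions.
\begin{itemize}
\item[i)] If each sample may be consulted in at most $m$ rounds, the optimal cost is $\Theta(\kappa^2(1+\Lambda/m))$ (Theorem \ref{main}). This is the main result. The lower bound allows randomization, arbitrary batches, and many evaluation points per round.
\item[ii)] An explicit method attains the cost $O(\kappa^2)$, without logarithmic factors, when $M=\infty$ (Theorem \ref{rate}). Within fixed safeguards, its step lengths may depend on the current sample in any way.
\item[iii)] With diminishing steps, the same method converges a.s.\ to a solution and uses a bounded number of subgradients per sample on average, without knowledge of $G$, $R$ or $\eps$ (Theorem \ref{as}).
\item[iv)] Even for $M=G$, the optimal cost under the sampling rule of AN-SPS is $\Theta(\kappa^3)$, and it is $\Theta(\kappa^4)$ for nested increasing samples (Theorem \ref{growth}). The upper bounds here use the individual subgradients in a sample. The lower bounds also cover methods that see only averages.
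\end{itemize}

{\bf Paper organization.} Section \ref{sec2} describes the method and Section \ref{sec3} analyzes it. Section \ref{sec4} contains the cost model and the lower bounds. Conclusions are drawn in Section \ref{sec5}, and the proof of a.s.\ convergence is given in the Appendix (Section \ref{sec6}).

{\bf Notation.} The norm is Euclidean, $B(y,r)$ is a closed ball, and $P_\Omega$ is the projection onto $\Omega$. We write $f^*$ and $X^*$ for the optimal value and the solution set of \eqref{prob}, and $X_\eps=\{x\in\Omega: f(x)\leq f^*+\eps\}$. The samples $\xi_1,\xi_2,\ldots$ are independent copies of $\xi$, and $f_i=\tilde f(\cdot,\xi_i)$. The directional derivative of $f$ at $y$ in direction $e$ is $f'(y;e)$. All selection rules are assumed to be measurable. We use the conventions $1/0=\infty$, $1/\infty=0$ and $0\cdot\infty=0$.

\section{The Method}\label{sec2}

Normalization is biased because a sample with a large subgradient receives a small weight. The method below gives every sample the same total weight, and keeps the sample until this weight has been spent in steps of controlled length.

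\medskip
\noindent{\bf Algorithm 1: RS-PS} ({\bf R}etained {\bf S}ample {\bf P}rojected {\bf S}ubgradient Method)
\begin{itemize}
\item[\textbf{S0}] \textit{Initialization.} Take $x_0\in\Omega$, positive sequences $\{\alpha_t\}$ and $\{\rho_t\}$, $\uz\in(0,1]$, $\ulam\geq0$ and $m\in\mathbb N\cup\{\infty\}$. Set $a_1=x_0$ and $t=1$.
\item[\textbf{S1}] \textit{New sample.} Draw $\xi_t$. Set $z_0=a_t$, $\pi_0=1$ and $j=0$.
\item[\textbf{S2}] \textit{Step size.} Compute $g_j\in\partial f_t(z_j)$, choose $\zeta_j\in[\uz,1]$ and set
\begin{equation}\label{lambda}
\lambda_j=\min\Big\{1-\frac{3}{4\pi_j},\ \max\Big\{\ulam,\frac{\zeta_j\rho_t}{4\alpha_t\|g_j\|}\Big\}\Big\}.
\end{equation}
\item[\textbf{S3}] \textit{Main update.} Set
$$z_{j+1}=P_\Omega\big(z_j-\lambda_j(4\alpha_tg_j+z_j-a_t)\big),\qquad \pi_{j+1}=(1-\lambda_j)\pi_j,$$
and $j:=j+1$.
\item[\textbf{S4}] \textit{Sample update.} If $\pi_j>3/4$ and $j<m$, keep the sample and go to \textbf{S2}. Otherwise set $a_{t+1}=z_j$, $t:=t+1$ and go to \textbf{S1}.
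\end{itemize}

The steps taken with $\xi_t$ form \emph{cycle} $t$, and $a_t$ is its \emph{anchor}. After $T$ cycles the method returns $\bar a_T=\frac1T\sum_{t=1}^Ta_t$. By \eqref{lambda}, we always have $3/4\leq\pi_j\leq1$ and $0<\lambda_j\leq1/4$.

We call step $j$ \emph{clipped} if $\lambda_j<1-3/(4\pi_j)$, and we denote by $J_t$ the number of clipped steps in cycle $t$. A step that is not clipped gives $\pi_{j+1}=3/4$ and ends the cycle. Hence cycle $t$ uses at most $1+J_t$ subgradients. If $\alpha_t\|g_0\|\leq\zeta_0\rho_t$, the cycle consists of the ordinary step $a_{t+1}=P_\Omega(a_t-\alpha_tg_0)$.

The basic version has $m=\infty$ and $\ulam=0$. These two parameters are needed only when reuse is limited. The coefficient $\zeta_j$ may depend on the past and on the current sample. In particular, it may come from a safeguarded spectral rule or a line search over a predefined interval, as in \cite{ansps}. Evaluations spent on choosing $\zeta_j$ are not included in the counts below.

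Several ingredients have precedents. Splitting one weighted update into many small updates on the same example appears in \cite{karampatziakis}, and \cite{uclip} compensates for clipping by carrying the remainder forward. The term $z_j-a_t$ is a proximal anchor, used with repeated batches in \cite{agarwal} and for unbounded variance in \cite{alacaoglu,neu}. The point of our analysis is that each clipped step is paid for by a fixed decrease in the bound on the squared distance to a solution. This controls the total number of clipped steps, however large the subgradients are.

\section{Convergence analysis}\label{sec3}

We first prove a deterministic inequality for one cycle, then take its expectation, and finally derive the three convergence results. The assumptions are as follows.

\begin{assumption}\label{A1}
The function $\tilde f(\cdot,\xi)$ is finite and convex on $\R^n$ for every $\xi$, and $\tilde f(x,\cdot)$ is integrable for every $x$. The set $\Omega$ is closed and convex, and there is $x^*\in X^*$ with $\|x_0-x^*\|\leq R$.
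\end{assumption}

\begin{assumption}\label{A2}
Let $\eps,G>0$ and let $L(y,\xi)$ be the Lipschitz constant of $\tilde f(\cdot,\xi)$ on $B(y,\eps/G)$. Then $E(L(y,\xi)^2)\leq G^2$ for every $y\in X_\eps$.
\end{assumption}

\begin{assumption}\label{A3}
Let $\bar L(\xi)=\sup\{\|g\|:g\in\partial\tilde f(x,\xi),\ x\in\Omega\}$. Then $E(\bar L(\xi)^2)\leq M^2$, where $M\in[G,\infty]$.
\end{assumption}

Assumption A\ref{A3} is void for $M=\infty$. Assumption A\ref{A2} concerns only the neighborhood of points that are already acceptable answers. Elsewhere the subgradients may grow arbitrarily fast and may have infinite variance.

\begin{proposition}\label{cycle}
Suppose that A\ref{A1} holds. Consider cycle $t$ and write $a,\alpha,\rho,\bar L$ for $a_t,\alpha_t,\rho_t,\bar L(\xi_t)$. Take any $u\in\Omega$, $y\in\R^n$ and $v\in\partial f_t(y)$. Let $L$ be a Lipschitz constant of $f_t$ on $B(u,2\rho)$ and put
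$$Y=f_t(y)+v^T(a-y)-f_t(u).$$
If $J$ of the first $k$ steps are clipped and $\beta=4(1-\pi_k)\in[0,1]$, then
\begin{equation}\label{cyc}
\|z_k-u\|^2+\tfrac32\uz\rho^2J\leq\|a-u\|^2-2\alpha\beta Y+8\alpha^2(\|v\|^2+\ulam\bar L^2)+4\alpha\rho L.
\end{equation}
Moreover, every cycle is finite.
\end{proposition}

\begin{proof}
In proving \eqref{cyc} we may assume that $\ulam\bar L^2<\infty$. Put $U_j=\|z_j-u\|^2-\|a-u\|^2$ and $\ell_j=4\alpha\lambda_j\|g_j\|$. Since the projection is nonexpansive,
$$U_{j+1}\leq U_j-8\alpha\lambda_jg_j^T(z_j-u)-2\lambda_j(z_j-a)^T(z_j-u)+2\ell_j^2+2\lambda_j^2\|z_j-a\|^2.$$
We have $2(z_j-a)^T(z_j-u)=\|z_j-a\|^2+U_j$ and $\lambda_j\leq1/4$, so
\begin{equation}\label{one}
U_{j+1}\leq(1-\lambda_j)U_j-\tfrac12\lambda_j\|z_j-a\|^2-8\alpha\lambda_jg_j^T(z_j-u)+2\ell_j^2.
\end{equation}
As in the analysis of Shor's method \cite{grimmer,nesterov}, we test the subgradient inequality at $u+2\rho g_j/\|g_j\|$, or at $u$ if $g_j=0$. This gives
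$$f_t(u)+2\rho L\geq f_t(z_j)-g_j^T(z_j-u)+2\rho\|g_j\|.$$
Also, $f_t(z_j)\geq f_t(y)+v^T(z_j-y)=f_t(u)+Y+v^T(z_j-a)$. Hence
\begin{equation}\label{two}
g_j^T(z_j-u)\geq Y+v^T(z_j-a)-2\rho L+2\rho\|g_j\|.
\end{equation}
By Young's inequality,
$$-8\alpha v^T(z_j-a)-\tfrac12\|z_j-a\|^2\leq32\alpha^2\|v\|^2.$$
By \eqref{lambda}, $\ell_j\leq\max\{\rho,4\alpha\ulam\|g_j\|\}$, and therefore $\ell_j^2\leq\rho\ell_j+16\alpha^2\lambda_j\ulam\bar L^2$. Inserting \eqref{two} and these two estimates into \eqref{one}, we get
$$U_{j+1}\leq(1-\lambda_j)U_j+4\lambda_jH-2\rho\ell_j,$$
where $H=-2\alpha Y+8\alpha^2(\|v\|^2+\ulam\bar L^2)+4\alpha\rho L$. Since $U_0=0$, induction yields
$$U_k\leq4(1-\pi_k)H-2\rho\sum_{j<k}\frac{\pi_k}{\pi_{j+1}}\ell_j\leq\beta H-\tfrac32\rho\sum_{j<k}\ell_j.$$
A clipped step has $\ell_j\geq\uz\rho$, and \eqref{cyc} follows.

If $\ulam=0$, inequality \eqref{cyc} bounds $J$ independently of $k$. If $\ulam>0$, each clipped step multiplies $\pi_j$ by at most $1-\ulam$. In both cases the cycle is finite.
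\end{proof}

A completed cycle has $\beta=1$, whatever the sample and the coefficients $\zeta_j$ were. This is why no bias appears. We can control $v$ only for $y\in X_\eps$, so we measure progress by
$$\phi(x)=\sup_{y\in X_\eps}\big\{f(y)+f'(y;x-y)\big\}-f^*.$$
This function is a supremum of convex functions, and $\phi\leq f-f^*$. Moreover,
\begin{equation}\label{phi}
\phi(x)\geq\min\{f(x)-f^*,\eps\}\geq0\qquad\text{for all }x\in\Omega.
\end{equation}
For $x\in X_\eps$ this follows by taking $y=x$. Otherwise, take $y$ on the segment $[x^*,x]$ with $f(y)=f^*+\eps$, and note that $f'(y;x-y)\geq0$ by convexity.

\begin{proposition}\label{drift}
Suppose that A\ref{A1}--A\ref{A3} hold and that $2\rho_t\leq\eps/G$. Let $x^*$ be any solution, let $D_t=\|a_t-x^*\|$, and let $E_t$ denote expectation over $\xi_t$ with the past fixed. Then
\begin{equation}\label{dr}
E_t\big(D_{t+1}^2+\uz\rho_t^2J_t\big)+2\alpha_t\phi(a_t)\leq(1+\nu_t)D_t^2+\gamma_t,
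\end{equation}
where $\gamma_t=8\alpha_t^2(G^2+\ulam M^2)+4\alpha_t\rho_tG$ and
$$\nu_t=\begin{cases}0,& \text{if } m=\infty\text{ or }\ulam=1/(3m),\\ 2\alpha_t^2G^2/(\uz\rho_t^2m),&\text{otherwise.}\end{cases}$$
\end{proposition}

\begin{proof}
Fix $y\in X_\eps$ and write $L_y=L(y,\xi_t)$. We apply Proposition \ref{cycle} at the end of the cycle, with $u=x^*$, $L=L(x^*,\xi_t)$, and $v\in\partial f_t(y)$ such that $v^T(a_t-y)=f_t'(y;a_t-y)$. Then $\|v\|\leq L_y$, and dominated convergence gives
$$E_t(Y)=f(y)+f'(y;a_t-y)-f^*.$$
Since $f_t(y)-f_t(x^*)\leq v^T(y-x^*)$, we also have $Y\leq v^T(a_t-x^*)\leq L_yD_t$.

If $\beta<1$, the cycle consists of $m$ clipped steps. This cannot happen for $m=\infty$. It cannot happen for $\ulam=1/(3m)$ either, because it would give $\pi_m\leq(1-\frac1{3m})^m\leq e^{-1/3}<3/4$. In the remaining case, $\beta<1$ implies $J_t=m$ and thus
$$2\alpha_t(1-\beta)Y\leq2\alpha_tL_yD_t\leq\tfrac12\uz\rho_t^2J_t+\frac{2\alpha_t^2L_y^2D_t^2}{\uz\rho_t^2m}.$$
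Consequently, in all cases,
$$-2\alpha_t\beta Y\leq-2\alpha_tY+\tfrac12\uz\rho_t^2J_t+\nu_tD_t^2L_y^2/G^2.$$
We insert this into \eqref{cyc}, apply $E_t$, and use A\ref{A2} at $y$ and at $x^*$, together with A\ref{A3}. Taking the supremum over $y\in X_\eps$ gives \eqref{dr}.
\end{proof}

Our first result is that unrestricted reuse gives the classical rate, with the local constant $G$ in place of $M$.

\begin{theorem}\label{rate}
Suppose that A\ref{A1} and A\ref{A2} hold and let $T\geq\kappa^2/3$. Run RS-PS with $m=\infty$, $\ulam=0$, $\rho_t=R/\sqrt{12T}$ and $\alpha_t=\rho_t/G$. Then
$$E\big(\min\{f(\bar a_T)-f^*,\eps\}\big)\leq\frac{\sqrt{12}\,GR}{\sqrt T},$$
and the expected number of subgradients used in the $T$ cycles is at most $25T/\uz$.
\end{theorem}

\begin{proof}
We have $2\rho_t\leq R/\kappa=\eps/G$, $\nu_t=0$ and $\gamma_t=12\rho_t^2=R^2/T$. Taking expectations in \eqref{dr} and summing, we obtain
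$$2\alpha_1\sum_{t=1}^TE(\phi(a_t))+\uz\rho_1^2\sum_{t=1}^TE(J_t)\leq2R^2.$$
Both sums are nonnegative. Convexity of $\phi$ gives $E(\phi(\bar a_T))\leq R^2/(\alpha_1T)$, and the first claim follows from \eqref{phi}. The second follows from $\sum_tE(J_t)\leq24T/\uz$.
\end{proof}

When a sample may be used only $m$ times, there are two options. The safeguard $\ulam=1/(3m)$ forces each cycle to be completed, at the price of some long steps. With $\ulam=0$ a cycle may be abandoned, at the price of some bias. The next theorem takes the better of the two.

\begin{theorem}\label{upper}
Suppose that A\ref{A1}--A\ref{A3} hold and that $\kappa\geq1$. Let $m\in\mathbb N\cup\{\infty\}$ and $W=1+\Lambda/m$. Run RS-PS with $\uz=1$,
$$\rho_t=\rho=\frac{\eps}{40G},\qquad\alpha_t=\alpha=\frac{\eps}{2^{18}G^2W},\qquad T=\Big\lceil\frac{20R^2}{\alpha\eps}\Big\rceil,$$
and with $\ulam=1/(3m)$ if $M\leq\kappa G$, and $\ulam=0$ otherwise. Then, with probability at least $2/3$, we have $\bar a_T\in X_\eps$ and the $T$ cycles use at most $T+67200\kappa^2=O(\kappa^2W)$ subgradients.
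\end{theorem}

\begin{proof}
The quantities $\gamma_t=\gamma$ and $\nu_t=\nu$ are constant, and $20R^2\leq\alpha\eps T\leq21R^2$. For both choices of $\ulam$ we have $G^2+\ulam M^2\leq G^2W$. Therefore
\begin{equation}\label{budget}
R^2+T\gamma\leq\alpha\eps T\big(\tfrac1{20}+2^{-15}+\tfrac1{10}\big)\leq\tfrac16\alpha\eps T.
\end{equation}
If $\nu\neq0$, then $\Lambda=\kappa^2$ and
$$\nu T=\frac{2\alpha G^2}{\rho^2m}\,\alpha T\leq\frac{67200}{2^{18}}\cdot\frac{\kappa^2}{mW}\leq\frac12.$$
Thus \eqref{dr} gives $E(D_t^2)\leq(1+\nu)^T(R^2+T\gamma)\leq2(R^2+T\gamma)$ for $t\leq T$. Summing \eqref{dr} and using \eqref{budget}, we obtain
$$2\alpha\sum_{t=1}^TE(\phi(a_t))+\rho^2\sum_{t=1}^TE(J_t)\leq2(R^2+T\gamma)\leq\tfrac13\alpha\eps T\leq7R^2.$$
Hence $E(\phi(\bar a_T))\leq\eps/6$ and $\sum_tE(J_t)\leq11200\kappa^2$. By \eqref{phi} and Markov's inequality, each of the events $\bar a_T\notin X_\eps$ and $\sum_tJ_t>67200\kappa^2$ has probability at most $1/6$.
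\end{proof}

We have not tried to optimize the constants. The last result of this section needs no tuning. Its proof is in the Appendix.

\begin{theorem}\label{as}
Suppose that A\ref{A1} and A\ref{A2} hold for some $R,\eps,G>0$. Run RS-PS with $m=\infty$, $\ulam=0$ and $\rho_t=\tau\alpha_t$, where $\tau>0$ is arbitrary, $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. Then, almost surely, the sequence of all generated points converges to a solution of \eqref{prob}, and
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T(1+J_t)\leq1+\frac1{\uz}\Big(\frac{6G^2}{\tau^2}+\frac{3G}\tau\Big).$$
\end{theorem}

\section{Lower bounds}\label{sec4}

We begin with the cost model. A \emph{method} knows $n,\Omega,x_0,G,M,R,\eps$, and it has access to the sample functions only through evaluations. In round $k$ it uses the previous answers and a random seed to choose nonempty finite sets $\mathcal N_k\subset\mathbb N$ and $\mathcal P_k\subset\R^n$. It receives $f_i(x)$ and an element of $\partial f_i(x)$ for all $i\in\mathcal N_k$ and $x\in\mathcal P_k$. Its \emph{cost} is $\sum_k|\mathcal N_k||\mathcal P_k|$. We say that the method
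\begin{itemize}
\item has \emph{depth} $m$ if no index belongs to $\mathcal N_k$ for more than $m$ values of $k$;
\item is \emph{growing} if, for each $k$, either $\mathcal N_{k+1}=\mathcal N_k$ or $|\mathcal N_{k+1}|>|\mathcal N_k|$;
\item is \emph{cumulative} if $\mathcal N_k\subseteq\mathcal N_{k+1}$ for each $k$.
\end{itemize}
Depth one covers all methods that draw a fresh batch in every round, including those that evaluate the batch at several points chosen in advance. AN-SPS is a growing method, and the version tested in \cite{ansps} is cumulative.

The \emph{optimal cost} of a class of methods is the least $Q$ with the following property. Some method in the class never spends more than $Q$, and it returns a point of $X_\eps$ with probability at least $2/3$ on every problem that satisfies A\ref{A1}--A\ref{A3}, in every dimension.

\begin{theorem}\label{main}
There are absolute constants $\underline c,\bar c>0$ such that, for all $\kappa\geq2^{12}$, $M\in[G,\infty]$ and $m\in\mathbb N\cup\{\infty\}$, the optimal cost $Q_m$ of methods of depth $m$ satisfies
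$$\underline c\,\kappa^2\Big(1+\frac\Lambda m\Big)\leq Q_m\leq\bar c\,\kappa^2\Big(1+\frac\Lambda m\Big).$$
\end{theorem}

\begin{theorem}\label{growth}
For all $\kappa\geq2^{12}$ and $M\in[G,\infty]$, the optimal cost of growing methods is $\Theta(\kappa^3)$, and that of cumulative methods is $\Theta(\kappa^4)$. The implied constants are absolute.
\end{theorem}

The proofs use Nemirovski's chain of shifted linear functions \cite{nemirovski} and rare informative samples, as in \cite{arjevani}. They also use a code. Codes were employed for a different lower bound in stochastic convex optimization in \cite{feldman}. The difficulty is that a chain carried by a rare sample must be very steep, which seems to conflict with A\ref{A2}. We resolve this with the convex hull of the code. This polytope is known to the method, yet it forces the chain to be inactive near $X_\eps$.

Replacing $\tilde f(x,\xi)$ by $ab\tilde f(x/b,\xi)$ changes $(G,M,R,\eps)$ to $(aG,aM,bR,ab\eps)$. Hence only $\kappa$ and $M/G$ matter, and we may normalize $G$ and $R$. In both constructions the problem is unconstrained, the starting point is the origin, and the oracle returns the subgradient of least norm. An answer then depends only on the sample function in an arbitrarily small neighborhood of the query point.

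{\bf The hidden chain.} Let $\eps\leq2^{-10}$, and let $d$ be the largest even integer with $256\eps\sqrt d\leq1$. Then $d\geq2^{-17}\eps^{-2}$. Given a budget $Q$, choose a prime $q\geq10^5d^3(Q+1)$. We index the coordinates of $x\in\R^{dq}$ as $x_{j,\sigma}$, where $j\in\{1,\ldots,d\}$ and $\sigma$ belongs to the field $\mathbb F_q$. For each polynomial $s$ over $\mathbb F_q$ of degree less than $d/2$, define
$$u_s=\frac1{\sqrt d}\sum_{j=1}^de_{j,s(j)},\qquad c_j(x)=\sqrt d\,x_{j,s(j)},\qquad\omega_j(x)=2-\frac j{2d}-4c_j(x),$$
where $e_{j,\sigma}$ are the coordinate vectors. Note that $\|u_s\|=1$ and $u_s^Tx=\frac1d\sum_jc_j(x)$. We need two standard facts about this Reed--Solomon code. Distinct polynomials agree at fewer than $d/2$ points, so $u_s^Tu_{s'}\leq1/2$ for $s'\neq s$. By interpolation, if $s$ is uniformly distributed, any $d/2$ of the values $s(1),\ldots,s(d)$ are independent and uniform. Put
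\begin{equation}\label{hs}
h_s(x)=16\eps\max\Big\{0,\ 1-u_s^Tx,\ \max_{j\leq d}\omega_j(x),\ 8\sqrt d\,(\|x\|-2)\Big\}.
\end{equation}
This function is convex and nonnegative, and $h_s(u_s)=0$. Its Lipschitz constant is at most $128\eps\sqrt d\leq1/2$. For $1\leq t\leq d$, the truncation
$$h_s^t(x)=16\eps\max\Big\{\max_{j\leq t}\omega_j(x),\ 8\sqrt d\,(\|x\|-2)\Big\}$$
depends on $s$ only through $s(1),\ldots,s(t)$. Let $\delta=1/(20d^{3/2})$. We call $x$ \emph{$t$-blind} if $\|x\|\geq5$, or if $|x_{j,s(j)}|\leq\delta$ for all $j\geq t$.

\begin{proposition}\label{blind}
If $x$ is $t$-blind, then $h_s=h_s^t$ in a neighborhood of $x$, and $h_s(x)>\eps$. If $x$ is fixed and each $s(j)$ with $j\geq t$ is uniform on $\mathbb F_q$, then $x$ fails to be $t$-blind with probability at most $10^4d^3/q$.
\end{proposition}

\begin{proof}
If $\|x\|\geq5$, the last term in \eqref{hs} is at least $4\sqrt d\,\|x\|+4\sqrt d$. It is then larger than $1$ and strictly larger than the other terms. Otherwise, $|c_j(x)|\leq1/(20d)$ for $j\geq t$, so
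$$\omega_t(x)-\omega_j(x)\geq\frac1{2d}-\frac2{5d}>0\qquad\text{for all }j>t.$$
Let $\mu=\max_j(-c_j(x))$, so that $\mu\geq-1/20$. Then
$$\max_j\omega_j(x)\geq\tfrac32+4\mu>\max\{1,1+\mu\}\geq\max\{1,1-u_s^Tx\}.$$
In both cases, the terms omitted from $h_s^t$ are strictly below the maximum, and the maximum exceeds $1$. This proves the first claim.

A point with $\|x\|<5$ has at most $25/\delta^2=10^4d^3$ coordinates of absolute value above $\delta$. Each of them is of the form $(j,s(j))$ with $j\geq t$ with probability at most $1/q$. The second claim follows from the union bound.
\end{proof}

{\bf The first family.} Take $G=R=1$ and $\eps=1/\kappa$. Let $\mathcal K$ be the convex hull of all the vectors $u_{s'}$. Let $\xi\in\{0,1\}$ equal $1$ with probability $p=\max\{M^{-2},(32\eps)^2\}$, and define
\begin{equation}\label{famA}
\tilde f(x,\xi)=\tfrac12\operatorname{dist}(x,\mathcal K)+\frac\xi p\,h_s(x).
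\end{equation}
For this family, we call round $k$ \emph{informative} if $\xi_i=1$ for some $i\in\mathcal N_k$.

\begin{proposition}\label{member}
Problem \eqref{famA} satisfies A\ref{A1}--A\ref{A3} with $G=R=1$, and $f^*=0$.
\end{proposition}

\begin{proof}
The function $f=\frac12\operatorname{dist}(\cdot,\mathcal K)+h_s$ is nonnegative and vanishes at $u_s$, which gives A\ref{A1}. We have $\bar L(\xi)\leq\frac12+\frac\xi{2p}$. Its root mean square is at most $\frac12+\frac1{2\sqrt p}\leq p^{-1/2}\leq M$, which gives A\ref{A3}.

Let $y\in X_\eps$ and $\hat y=P_{\mathcal K}(y)$. Then $\|y-\hat y\|\leq2\eps$ and $u_s^Ty\geq15/16$. Write $\hat y$ as a convex combination of the vectors $u_{s'}$, and let $\theta$ be the weight of $u_s$. Then
$$\tfrac{15}{16}-2\eps\leq u_s^T\hat y\leq\theta+\tfrac12(1-\theta),$$
so $\theta\geq7/8-4\eps$. Since $c_j(u_s)=1$ and $c_j(u_{s'})\geq0$, we get $c_j(\hat y)\geq\theta$ for \emph{every} $j$. Each $x\in B(y,\eps)$ is within $3\eps$ of $\hat y$, and hence
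$$c_j(x)\geq\tfrac78-4\eps-3\eps\sqrt d>\tfrac12,\qquad\|x\|\leq1+3\eps<2.$$
The last two terms in \eqref{hs} are therefore negative on $B(y,\eps)$, and $h_s$ is $16\eps$-Lipschitz there. It follows that
\begin{equation}\label{local}
L(y,\xi)\leq\tfrac12+16\eps\,\xi/p.
\end{equation}
The root mean square of the right-hand side is at most $\frac12+16\eps/\sqrt p\leq1$, which gives A\ref{A2}.
\end{proof}

{\bf The second family.} Here every sample carries the chain, but the chain stays out of sight until a rare sample reveals where to look. Take $G=R=2$ and $\eps=4/\kappa$. The variable is $w=(x,v)\in\R^{dq}\times\R^q$, and there is a second hidden parameter $\sigma\in\mathbb F_q$. Let $\xi\in\{0,1\}$ equal $1$ with probability $p=(40\eps)^2$. Put $\psi(w)=\max\{40\eps,\|w\|-2\}$ and
\begin{equation}\label{famB}
\tilde f(w,\xi)=\max\{\psi(w),\ h_s(x)+40\eps v_\sigma\}-\frac\xi p\,40\eps v_\sigma.
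\end{equation}
Then $f(w)=\max\{\psi(w)-40\eps v_\sigma,\ h_s(x)\}$. This function is nonnegative and vanishes at $(u_s,e_\sigma)$, a point of norm $\sqrt2$. The maximum in \eqref{famB} is $1$-Lipschitz, so $\bar L(\xi)\leq1+40\eps\xi/p$ has root mean square at most $2$. Thus A\ref{A1}--A\ref{A3} hold with $M=G$, and hence with every $M\geq G$. For this family, the \emph{informative} rounds are the first round that involves an index with $\xi_i=1$ and all rounds after it.

We will use the implication
\begin{equation}\label{lock}
\|w\|\geq5\quad\text{or}\quad\max\big\{|v_\sigma|,\max_j|x_{j,s(j)}|\big\}\leq\delta\qquad\Longrightarrow\qquad\tilde f(\cdot,0)=\psi\ \text{ near }w.
\end{equation}
Indeed, if $\|w\|\geq5$, then $h_s(0)\leq32\eps$ and $\eps\leq2^{-10}$ give
$$h_s(x)+40\eps v_\sigma\leq32\eps+(\tfrac12+40\eps)\|w\|<\|w\|-2.$$
In the other case, the first three terms in \eqref{hs} are below $2$. Hence $h_s(x)\leq\max\{32\eps,(\|w\|-2)/2\}\leq0.8\,\psi(w)$, while $40\eps v_\sigma\leq2\eps\leq0.05\,\psi(w)$.

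\begin{proposition}\label{rounds}
Consider either family, with $s$ and $\sigma$ uniform and independent of each other, of the samples and of the seed. Suppose that a method of cost at most $Q$ succeeds with probability at least $2/3$ on every member of the family. Then its number $I$ of informative rounds satisfies $P(I\geq d/2)>1/2$.
\end{proposition}

\begin{proof}
Fix the seed and all the $\xi_i$. We compare the true run with a simulated run, in which the $t$-th informative round is answered with $h_s^t$ in place of $h_s$. The other rounds are answered with $\frac12\operatorname{dist}(\cdot,\mathcal K)$ in the first family and with $\psi$ in the second. The method is extended arbitrarily to answers that no problem could produce. The simulation is aborted just before informative round number $d/2$, or before its cost would exceed $Q$.

For $t\leq d/2$, let $\mathcal Z_t$ be the set of points of the $t$-th informative round of the simulation. If the simulation returns an output after exactly $t-1$ informative rounds, let $\mathcal Z_t$ consist of this output. In all other cases let $\mathcal Z_t$ be empty. The set $\mathcal Z_t$ is determined by $\sigma$ and $s(1),\ldots,s(t-1)$. Given these values, each $s(j)$ with $j\geq t$ is uniform, because $t\leq d/2$.

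Call a point of $\mathcal Z_t$ \emph{bad} if it is not $t$-blind. In the second family this refers to its $x$-part. By Proposition \ref{blind}, each point of $\mathcal Z_t$ is bad with conditional probability at most $10^4d^3/q$. In the second family, we also call a point of a non-informative round bad if it violates the hypothesis of \eqref{lock}. Such points do not depend on $s$ or $\sigma$, so counting their large coordinates gives the same bound. There are at most $Q+1$ points in all. Hence a bad point occurs with probability at most $(Q+1)10^4d^3/q\leq1/10$.

Suppose that no point is bad. By Proposition \ref{blind}, implication \eqref{lock} and induction over the rounds, the true run coincides with the simulation as long as the latter lasts. If $I<d/2$, the two runs have the same output, and it is $(I+1)$-blind. At that point $f\geq h_s>\eps$, so the method fails. Therefore $2/3\leq1/10+P(I\geq d/2)$.
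\end{proof}

The samples not yet used are independent of the past. In the two proofs below, we may therefore relabel the samples so that the indices are first used in increasing order.

\begin{proof}[Proof of Theorem \ref{main}]
For the upper bound, run the method of Theorem \ref{upper}, and stop it with output $x_0$ if it is about to exceed the stated number of subgradients. This method has depth $m$.

For the lower bound, apply Proposition \ref{rounds} to the first family and to a successful method of depth $m$ and cost at most $Q$. Since $I\leq Q$, we get $Q\geq d/2$. If $m<\infty$, we also have $I\leq m\sum_{i\leq Q}\xi_i$. Markov's inequality then gives $1/2<2mQp/d$. Since $p\leq2^{10}/\Lambda$ and $d\geq2^{-17}\kappa^2$, we conclude that
$$Q\geq\max\Big\{\frac d2,\frac d{4mp}\Big\}\geq2^{-30}\kappa^2\Big(1+\frac\Lambda m\Big).\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{growth}]
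Apply Proposition \ref{rounds} to the second family, and let $i_0$ be the first index with $\xi_{i_0}=1$. We have $P(i_0\leq1/(2p))\leq1/2$. Hence there is a run with $I\geq d/2$ and $i_0>1/(2p)$. Let $N$ be the sample size in its first informative round. At least $i_0$ indices have been used by the end of that round, and no later round has a smaller sample. Thus $Q\geq Nd/2$.

For a cumulative method, $N\geq i_0>1/(2p)$. A growing method has used at most $1+2+\cdots+N\leq N^2$ indices by then, so $N>(2p)^{-1/2}$. Both $d$ and $1/p$ are of order $\kappa^2$, which proves the lower bounds.

For the upper bounds, use the stopped method from the previous proof with $m=\infty$. It needs $T=O(\kappa^2)$ samples and $O(\kappa^2)$ rounds, each with one point. To make it cumulative, request all $T$ samples in every round and use only the current one. To make it growing, split the indices into consecutive groups of sizes $1,2,3,\ldots$ and request the group that contains the current index. The cost per round is $O(\kappa^2)$ in the first case and $O(\kappa)$ in the second.
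\end{proof}

Let us comment on these results. For $m=1$, Theorem \ref{main} gives the order $\min\{M^2R^2/\eps^2,\kappa^4\}$. Thus, for $M\leq\kappa G$, a method with fresh samples gains at most a constant factor from the local bound $G$. The order $\kappa^2$ is reached exactly when the permitted depth is at least of order $\Lambda$. This is so although RS-PS uses only a bounded number of steps per sample on average.

The hard problems do not rely on extreme growth, since the objective of the first family is globally $G$-Lipschitz. Nor does the gap disappear when the local bound holds for every $\xi$. With $p=32\eps$, inequality \eqref{local} gives $L(y,\xi)\leq G$ surely, and the same proof gives a lower bound of order $\kappa^3/m$ for $M=\infty$. Finally, only budgets $Q=O(\kappa^4)$ are relevant, so dimension $O(\kappa^{12})$ suffices for all the lower bounds.

\section{Conclusions}\label{sec5}

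We determined, up to absolute constants, the dimension-free cost of stochastic convex optimization under a mean square Lipschitz condition near the $\eps$-optimal set, for every limit on the reuse of a sample. If samples may be kept, the complexity $G^2R^2/\eps^2$ of Shor's deterministic method is attainable, whatever the growth of the subgradients elsewhere. With fresh samples and no global bound, the cost is the square of this quantity. Rules that can only enlarge the sample lose a factor of order $\kappa$, or $\kappa^2$ with nested samples, even on globally Lipschitz problems.

These are worst-case statements in high dimension. They do not contradict the savings observed on hinge loss problems in \cite{ansps}, and we have not tested RS-PS numerically. We leave open the optimal dependence on the dimension and on the failure probability, the finite-time cost when $G$ is unknown, and the cost of nested samples whose size may also decrease.

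\section{Appendix}\label{sec6}

We use the following form of the Robbins--Siegmund theorem \cite{rs}. Let $V_t$ and $S_t$ be nonnegative adapted random variables with $E_t(V_{t+1})\leq V_t-S_t+\gamma_t$, where the constants $\gamma_t\geq0$ are summable. Then, almost surely, $V_t$ has a finite limit and $\sum_tS_t<\infty$.

\medskip
\noindent{\bf Proof of Theorem \ref{as}.}

\begin{proof}
There is $t_0$ such that $2\rho_t\leq\eps/G$ for all $t\geq t_0$. We condition on the run up to $a_{t_0}$. For $t\geq t_0$, inequality \eqref{dr} holds with $\nu_t=0$ and $\gamma_t=(8G^2+4\tau G)\alpha_t^2$. Let $Z$ be a countable dense subset of $X^*$. By the Robbins--Siegmund theorem, almost surely, $\|a_t-x^*\|$ converges for every $x^*\in Z$, and $\sum_t\alpha_t\phi(a_t)<\infty$. By density, $\|a_t-x^*\|$ then converges for every $x^*\in X^*$.

On this event the sequence $\{a_t\}$ is bounded, and $\liminf_t\phi(a_t)=0$ because $\sum_t\alpha_t=\infty$. By \eqref{phi} and the continuity of $f$, a subsequence converges to some $\hat x\in X^*$. Since $\|a_t-\hat x\|$ has a limit, $a_t\to\hat x$.

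For $x^*\in Z$, put $H_t(x^*)=8L(x^*,\xi_t)^2+4\tau L(x^*,\xi_t)$. These variables are independent and identically distributed, with mean at most $8G^2+4\tau G$. Hence, almost surely and simultaneously for all $x^*\in Z$,
\begin{equation}\label{lln}
\sum_t\alpha_t^2H_t(x^*)<\infty,\qquad\lim_{T\to\infty}\frac1T\sum_{t=1}^TH_t(x^*)\leq8G^2+4\tau G.
\end{equation}
Choose $x^*\in Z$ with $\|x^*-\hat x\|<\eps/(2G)$. For all large $t$ we have $B(a_t,2\rho_t)\subseteq B(x^*,\eps/G)$. Apply Proposition \ref{cycle} with $u=y=a_t$, so that $Y=0$. For all large $t$ and every point $z_k$ of cycle $t$, it gives
$$\|z_k-a_t\|^2\leq\alpha_t^2H_t(x^*),\qquad J_t\leq\frac{2H_t(x^*)}{3\uz\tau^2}.$$
By \eqref{lln}, the first inequality shows that the intermediate points also converge to $\hat x$. The second gives the stated bound on the average, since the finitely many earlier cycles are finite.
\end{proof}

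\begin{thebibliography}{99}

\bibitem{agarwal} N. Agarwal, R. Anil, T. Koren, K. Talwar, C. Zhang, Stochastic optimization with laggard data pipelines, NeurIPS, 2020.

\bibitem{alacaoglu} A. Alacaoglu, Y. Malitsky, S. J. Wright, Towards weaker variance assumptions for stochastic optimization, arXiv:2504.09951, 2025.

\bibitem{amir} I. Amir, Y. Carmon, T. Koren, R. Livni, Never go full batch (in stochastic convex optimization), NeurIPS, 2021.

\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth, Lower bounds for non-convex stochastic optimization, Math. Program. 199, 2023.

\bibitem{asi} H. Asi, J. C. Duchi, Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity, SIAM J. Optim. 29, 2019.

\bibitem{byrd} R. H. Byrd, G. M. Chin, J. Nocedal, Y. Wu, Sample size selection in optimization methods for machine learning, Math. Program. 134, 2012.

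\bibitem{uclip} B. Elesedy, M. Hutter, U-Clip: on-average unbiased stochastic gradient clipping, arXiv:2302.02971, 2023.

\bibitem{feldman} V. Feldman, Generalization of ERM in stochastic convex optimization: the dimension strikes back, NeurIPS, 2016.

\bibitem{fischetti} M. Fischetti, I. Mandatelli, D. Salvagnin, Faster SGD training by minibatch persistency, arXiv:1806.07353, 2018.

\bibitem{grimmer} B. Grimmer, Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity, SIAM J. Optim. 29, 2019.

\bibitem{hazan} E. Hazan, K. Y. Levy, S. Shalev-Shwartz, Beyond convexity: stochastic quasi-convex optimization, NeurIPS, 2015.

\bibitem{karampatziakis} N. Karampatziakis, J. Langford, Online importance weight aware updates, UAI, 2011.

\bibitem{koloskova} A. Koloskova, H. Hendrikx, S. U. Stich, Revisiting gradient clipping: stochastic bias and tight convergence guarantees, ICML, 2023.

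\bibitem{kovalev} D. Kovalev, Stochastic non-smooth convex optimization with unbounded gradients, arXiv:2605.15522, 2026.

\bibitem{km} D. Kovalev, G. Malinovsky, Near-optimal methods for generalized Lipschitz convex optimization, arXiv:2611.20318, 2026.

\bibitem{ansps} N. Krklec Jerinki\'c, T. Ostoji\'c, AN-SPS: adaptive sample size nonmonotone line search spectral projected subgradient method for convex constrained optimization problems, arXiv:2208.10616, 2022.

\bibitem{mai} V. V. Mai, M. Johansson, Stability and convergence of stochastic gradient clipping: beyond Lipschitz continuity and smoothness, ICML, 2021.

\bibitem{nemirovski} A. Nemirovski, On parallel complexity of nonsmooth convex optimization, J. Complexity 10, 1994.

\bibitem{NJLS} A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro, Robust stochastic approximation approach to stochastic programming, SIAM J. Optim. 19, 2009.

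\bibitem{NY} A. S. Nemirovsky, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

\bibitem{nesterov} Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.

\bibitem{neu} G. Neu, N. Okolo, Dealing with unbounded gradients in stochastic saddle-point optimization, ICML, 2024.

\bibitem{rs} H. Robbins, D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in: Optimizing Methods in Statistics, Academic Press, 1971.

\bibitem{shor} N. Z. Shor, Minimization Methods for Non-Differentiable Functions, Springer, 1985.

\bibitem{wang} J. Wang, H. Wang, N. Srebro, Reducing runtime by recycling samples, arXiv:1602.02136, 2016.

\end{thebibliography}

\end{document}
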